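\documentclass[12pt]{article}
\usepackage{fullpage,times,amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dG}{\delta_{\text{Gaussian}}}
\newcommand{\dI}{\delta_{\text{infinite}}}
\newcommand{\dA}{\delta_{\text{adaptive}}}

\begin{document}

\title{Closed-Form Privacy and Exact Composition of the\\ Gaussian Sparse Histogram Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gaussian sparse histogram mechanism adds noise to group counts and suppresses the small ones. Karrer, Kifer, Wilkins and Zhang expressed its exact $\delta$ as an optimization over a user's rows. They showed that it lies between the maximum and the sum of two terms, one for the noise and one for the threshold. We prove that it equals the maximum, for every $\epsilon\ge0$ and all parameters. We then extend exact accounting to non-uniform groups and to sequences of releases, including adaptively chosen queries. For $k$ identical adaptive releases whose two terms are equal and small, the exact $\delta$ is asymptotically $2-1/k$ times their common value. Composing dominating pairs cannot give a factor below $2$ in this limit.
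\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose a table records which users viewed which URLs, and an analyst asks
\begin{verbatim}
SELECT url, COUNT(*) FROM views GROUP BY url
\end{verbatim}
The possible URLs cannot be listed, so a private system cannot add noise to all of their counts. The \emph{Gaussian sparse histogram mechanism} (GSHM) discards groups whose true count is below $\tau$, adds Gaussian noise to the others, and reports those whose noisy count reaches $\tau^*$.

A user who contributes to $C_u$ groups is exposed in two ways. In a large group, she shifts a Gaussian observation. In a group whose count reaches $\tau$ only because of her, any report reveals that she is present. If all her groups are of the first kind, the privacy parameter at a given $\epsilon$ is that of the Gaussian mechanism, $\dG$. If all are of the second kind, it is the probability $\dI$ of a revealing report. Karrer, Kifer, Wilkins and Zhang \cite{kkwz} obtained the exact $\delta$ by maximizing over all mixtures of the two kinds. They observed that the answer is often $\max(\dG,\dI)$, and proved this for $C_u=1$.

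Two questions remain. Can a mixture ever be worse than both extremes? And what happens when the analyst reads the answer and then asks another query? We answer both. Specifically:
\begin{itemize}
\item We prove that the exact $\delta$ is always $\max(\dG,\dI)$ (Theorem~\ref{th:main}). The noise and the threshold can therefore each use the whole of $\delta$. The same holds for the Weighted Gaussian algorithm of \cite{gopi}, whose usual calibration splits $\delta$ in half.
\item We give exact, polynomial-time accounting for groups with different sensitivities, noise scales and thresholds, whenever $\delta\le\min(\epsilon,1)/25$ (Theorem~\ref{th:nonuniform}). Non-uniform sensitivity was left open in \cite{kkwz}.
\item We determine the exact $\epsilon,\delta$ curve of $k$ adaptively chosen releases (Theorem~\ref{th:adaptive}), and give an asymptotic closed form. The maximum rule fails already for $k=2$. The exact curve is nevertheless better than composition of dominating pairs can certify.
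\end{itemize}

Sections~\ref{sec:background} and~\ref{sec:gshm} give definitions, and Table~\ref{tab:notation} collects the notation. Section~\ref{sec:related} describes earlier analyses. Our results are stated in Section~\ref{sec:privacy}, illustrated in Section~\ref{sec:case}, and discussed in Section~\ref{sec:conclusion}. The proofs are in the Appendix.

\begin{table}[t]
\centering
\begin{tabular}{|c||c||l|}\hline
Data & $X$, $X_{-j}$ & Dataset with and without user $j$\\\hline
Parameters & $\tau$, $\tau^*$ & Thresholds for true and noisy counts\\
& $\sigma$, $\Sigma$ & Noise for the count and for the other columns\\
& $C_u$ & Bound on the number of groups per user\\\hline
Privacy analysis & $s_0$, $\ell_0$ & Gaussian cost and threshold cost of one row\\
& $S$, $\Lambda$ & Totals of these costs\\
& $f(s,x)$ & Privacy curve of the Gaussian mechanism\\
& $H(s,\ell)$ & Value of $\delta$ for Gaussian cost $s$ and threshold cost $\ell$\\\hline
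\end{tabular}
\caption{Notation}\label{tab:notation}
\end{table}

\section{Background}\label{sec:background}
Throughout, $Z$ is a standard normal variable with density $\phi$ and CDF $\Phi$. We write $r(z)=\phi(z)/\Phi(z)$ and $y_+=\max(y,0)$. For distributions $P,Q$ with densities $p,q$, and any real $x$, let
\begin{equation}\label{eq:hs}
D_x(P\|Q)=\sup_E\,[P(E)-e^xQ(E)]=1-\int\min(p,e^xq)=\E_P(1-e^{x-L})_+ .
\end{equation}
Here $L=\log(p/q)$ is the privacy loss random variable, which may be infinite. Applying the same randomized map to $P$ and $Q$ cannot increase $D_x$.

\begin{definition}[Approximate differential privacy \cite{dmns,dkmmn}]
Datasets are neighbors if they differ by the addition or removal of one user's records. A mechanism $M$ is $(\epsilon,\delta)$-DP, for $\epsilon\ge0$, if $D_\epsilon(M(X)\|M(X'))\le\delta$ for all neighbors $X,X'$.
\end{definition}

\begin{theorem}[Gaussian mechanism \cite{bw,drs}]
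Let $P,Q$ be Gaussians with a common covariance, whose means are at squared Mahalanobis distance $s=\mu^2>0$. Then $L\sim N(s/2,s)$ under $P$, and $L\sim N(-s/2,s)$ under $Q$. For real $x$ and $z=x/\mu-\mu/2$, the divergence $D_x(P\|Q)$ equals
\begin{equation}\label{eq:f}
f(s,x)=\Phi(-z)-e^x\Phi(-z-\mu)=1-\E e^{-\mu(Z-z)_+}.
\end{equation}
\end{theorem}
We extend $f$ continuously by $f(0,x)=(1-e^x)_+$.

\begin{definition}[Dominating pair \cite{zdw}]
A pair $(P,Q)$ dominates $M$ if $D_x(M(X)\|M(X'))\le D_x(P\|Q)$ for all real $x$ and all neighbors.
\end{definition}
The product of dominating pairs dominates the adaptive composition \cite{zdw}. We also use Blackwell's theorem \cite{blackwell,drs} in the following form. If $D_x(P'\|Q')\le D_x(P\|Q)$ for all real $x$, then some randomized map sends $P$ to $P'$ and $Q$ to $Q'$.

\section{Gaussian sparse histogram mechanism}\label{sec:gshm}
We use the model of \cite{kkwz}. A query specifies $d$ groups $G_i$, where $C_u\le d\le\infty$. Each user has at most one record per group and appears in at most $C_u$ groups. Let $C(X,G_i)$ be the count in $G_i$. An optional vector $A(X,G_i)$ holds further aggregates of the records in $G_i$. One user changes it by a vector $v$ with $v^T\Sigma^{-1}v\le\mu_o^2$. If there are no further aggregates, $\mu_o=0$.

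Fix an integer $\tau\ge1$ and a real $\tau^*>\tau$. With independent $v_i\sim N(0,\sigma^2)$ and $m_i\sim N(0,\Sigma)$, row $i$ of the output is
\[
M(X)_i=\begin{cases}
\bigl(C(X,G_i)+v_i,\ A(X,G_i)+m_i\bigr)&\text{if }C(X,G_i)\ge\tau\text{ and }C(X,G_i)+v_i\ge\tau^*,\\
\emptyset&\text{otherwise.}
\end{cases}
\]
The \emph{exact} $\delta$ is the smallest one valid for all queries with the given parameters. As in \cite{kkwz}, counts are unbounded and nothing else is assumed about $A$. Define the two costs of a row, and their totals, by
\begin{equation}\label{eq:costs}
s_0=\frac1{\sigma^2}+\mu_o^2,\qquad \ell_0=-\log\Phi\Bigl(\frac{\tau^*-\tau}{\sigma}\Bigr),\qquad S=C_us_0,\qquad\Lambda=C_u\ell_0 .
\end{equation}
The two terms from the introduction are
\begin{equation}\label{eq:deltas}
\dG=f(S,\epsilon),\qquad \dI=1-e^{-\Lambda}.
\end{equation}

We also study two more general settings. In a \emph{non-uniform} release, group $i$ has its own $\sigma,\Sigma,\mu_o,\tau,\tau^*$, and hence its own costs $s_i,\ell_i$.

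In a \emph{sequence} of $k$ releases, release $t$ is a GSHM with its own parameters, fixed in advance, and fresh noise. We write $C_t$ for its contribution bound, which applies to that query alone, and $S_t,\Lambda_t$ for its totals. We then put $S=\sum_tS_t$ and $\Lambda=\sum_t\Lambda_t$ in Equation~\ref{eq:deltas}. The sequence is \emph{adaptive} if each query may depend on the earlier outputs.

\section{Related work}\label{sec:related}
Thresholding noisy counts goes back to work on search logs \cite{korolova}, and was used for private SQL by Wilson et al.\ \cite{wilson}. The analysis of Gaussian noise in \cite{google} adds $\dG$ and $\dI$. The closest work to ours is the following result, written in our notation.

\begin{theorem}[{\cite[Theorem 5.4 and Corollary 5.4.1]{kkwz}}]\label{th:old}
The exact $\delta$ of the GSHM is the largest of $\dI$ and the $2C_u$ numbers
\[
1-e^{-a_=\ell_0}+e^{-a_=\ell_0}f(a_+s_0,\epsilon+a_=\ell_0),\qquad f(a_+s_0,\epsilon-a_=\ell_0),
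\]
where $1\le a_+\le C_u$ and $a_==C_u-a_+$. It satisfies
\[
\max(\dG,\dI)\le\delta<\dG+\dI,
\]
with equality on the left if $C_u=1$.
\end{theorem}

For repeated releases, Rogers \cite{rogers} analyzes unknown-domain algorithms through approximate concentrated privacy. Ganev et al.\ \cite[Lemma B.1]{ganev} dominate Gaussian thresholding by the product of a Gaussian pair and a Bernoulli pair. Applied to a sequence of GSHMs, this gives the \emph{product bound}
\begin{equation}\label{eq:product}
\delta\le1-e^{-\Lambda}+e^{-\Lambda}f(S,\epsilon+\Lambda),
\end{equation}
which charges every row both of its costs. One can instead compose the tightest dominating pairs of the releases \cite{zdw}. Corollary~\ref{cor:gap} shows that this is not exact either. Our use of backward induction for adaptive composition follows Dong, Durfee and Rogers \cite{ddr}, who also found a gap between adaptive and non-adaptive composition, for exponential mechanisms.

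Lebeda et al.\ \cite[Appendix G]{lumberjack} use Theorem~\ref{th:old} for adaptive threshold queries, reasoning that its proof carries over when a user affects a bounded number of queries. Corollary~\ref{cor:bounds} shows that it does not carry over to arbitrary adaptive GSHM queries. Our counterexample reads noisy counts and is not confined to the queries of their tree algorithm, so we make no claim about that algorithm.

Other work changes the mechanism. Gopi et al.\ \cite{gopi} weight each user's contributions. Lebeda and Retschmeier \cite{lr} lower the threshold with correlated noise, given a sparsity bound. Harrison and Manurangsi \cite{hm} select groups without releasing their counts. We keep the mechanism fixed and determine its privacy.

\section{Privacy analysis}\label{sec:privacy}
We first replace the output by a single observation $Y\in\R\cup\{\infty\}$. Under $P_{s,\ell}$, it equals $\infty$ with probability $1-e^{-\ell}$, and is otherwise drawn from $N(s/2,s)$. Under $Q_s$, it is drawn from $N(-s/2,s)$. The privacy loss is $Y-\ell$. For $s,\ell\ge0$ define
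\[
(T_{s,\ell}V)(x)=1-e^{-\ell}+e^{-\ell}\,\E\,V\bigl(x+\ell-s/2-\sqrt s\,Z\bigr),\qquad V_*(x)=(1-e^x)_+ .
\]
By Equation~\ref{eq:hs}, $D_x(P_{s,\ell}\|Q_s)$ equals
\begin{equation}\label{eq:H}
H_x(s,\ell)=(T_{s,\ell}V_*)(x)=1-e^{-\ell}+e^{-\ell}f(s,x+\ell).
\end{equation}
We abbreviate $H_\epsilon$ to $H$. The product bound is $H(S,\Lambda)$.

Let $I_+$ and $I_=$ be the sets of groups containing user $j$ whose counts in $X$ are above and equal to their low threshold, respectively. Their \emph{cost pair} is $(s,\ell)=(\sum_{I_+}s_i,\sum_{I_=}\ell_i)$. The first lemma restates the row decomposition of \cite{kkwz} in a form that can be composed.

\begin{lemma}[Reduction]\label{lem:reduce}
For a possibly non-uniform release:
\begin{enumerate}
\item[(i)] If user $j$ has cost pair $(s,\ell)$ in $X$, and $s'\ge s$, $\ell'\ge\ell$, then some randomized map sends $P_{s',\ell'}$ to $M(X)$ and $Q_{s'}$ to $M(X_{-j})$.
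\item[(ii)] Let $I_+,I_=$ be disjoint, with $|I_+|+|I_=|\le C_u$ and cost pair $(s,\ell)$. For a suitable $A$, there are datasets $X^n$ and statistics of the output whose laws under $X^n$ and $X^n_{-j}$ tend to $P_{s,\ell}$ and $Q_s$ in total variation.
\end{enumerate}
\end{lemma}

The next lemma shows that only one order of the two neighbors matters. In particular, the second family of terms in Theorem~\ref{th:old} is redundant.

\begin{lemma}[One direction suffices]\label{lem:direction}
Let $V$ be obtained from $V_*$ by finitely many applications of operators $T_{s,\ell}$ and pointwise maxima. If $D_x(P\|Q)\le V(x)$ for all real $x$, then $D_\epsilon(Q\|P)\le V(\epsilon)$ for all $\epsilon\ge0$.
\end{lemma}

Together, these lemmas give
\begin{equation}\label{eq:allpairs}
\text{exact }\delta=\sup\{H(s,\ell):(s,\ell)\text{ is a possible cost pair}\}.
\end{equation}

\subsection{One release}
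The main step is an inequality between the Gaussian privacy curve and its rate of growth.

\begin{lemma}\label{lem:key}
If $x\ge0$, $\mu>0$ and $z=x/\mu-\mu/2$, then
\[
-\log\bigl(1-f(\mu^2,x)\bigr)<\frac{\mu\,\phi(z)}{2\,\Phi(z)}.
\]
\end{lemma}
Imagine moving a user's rows gradually from $I_=$ to $I_+$. Lemma~\ref{lem:key} implies that $H$ is strictly increasing at any intermediate point where it is at least its starting value. This rules out an interior maximum.

\begin{lemma}[Mixtures are never worst]\label{lem:segment}
For $\epsilon\ge0$, $S,\Lambda>0$ and $0<\theta<1$,
\[
H\bigl(\theta S,(1-\theta)\Lambda\bigr)<\max\bigl(f(S,\epsilon),\,1-e^{-\Lambda}\bigr).
\]
\end{lemma}

\begin{theorem}\label{th:main}
For every $\epsilon\ge0$ and all $C_u,\tau,\tau^*,\sigma,\Sigma,\mu_o$, the exact $\delta$ of the GSHM is
\[
\delta=\max(\dG,\dI).
\]
Equivalently, for $0<\delta<1$, the mechanism is $(\epsilon,\delta)$-DP for all queries if and only if
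\[
f\bigl(C_u(\sigma^{-2}+\mu_o^2),\epsilon\bigr)\le\delta\qquad\text{and}\qquad\tau^*-\tau\ge\sigma\,\Phi^{-1}\bigl((1-\delta)^{1/C_u}\bigr).
\]
\end{theorem}

The theorem depends on the noise being Gaussian. Take Laplace noise of scale $1/\eta$, with $C_u=2$, $\epsilon=0$, and a threshold giving $\dI=\eta/2$. As $\eta\to0$, the privacy loss of a large row lies in $[-\eta,\eta]$ and takes each endpoint with probability tending to $1/2$. Both extreme cases then give $\delta\sim\eta/2$. One row of each kind gives $\delta\sim\frac12\eta+\frac12\cdot\frac\eta4=5\eta/8$.

In the Weighted Gaussian algorithm of \cite{gopi}, a user with $n\le C_u$ groups adds $1/\sqrt n$ to each. A nonempty group is reported if its total plus $N(0,\sigma^2)$ noise reaches $\tau^*$.

\begin{corollary}\label{cor:weighted}
When the reported groups are released with their noisy totals, the exact $\delta$ of Weighted Gaussian is
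\[
\max\Bigl\{f(\sigma^{-2},\epsilon),\ \max_{1\le n\le C_u}\Bigl[1-\Phi\Bigl(\frac{\tau^*-1/\sqrt n}{\sigma}\Bigr)^{n}\Bigr]\Bigr\}.
\]
\end{corollary}
The calibration in \cite{gopi} makes each of the two terms at most $\delta/2$, and both can now be $\delta$. At $(\epsilon,\delta)=(1,10^{-5})$, this lowers $\sigma$ from about $3.88$ to about $3.73$, and lowers the threshold as well. The corollary does not cover the policy variants, in which a user's weights depend on other users.

\subsection{Non-uniform groups}
When the ratios $s_i/\ell_i$ differ, mixtures matter, and Equation~\ref{eq:allpairs} can range over exponentially many pairs. Convexity reduces them to a short list.

\begin{lemma}[Convexity]\label{lem:convex}
If $0<\delta\le\min(\epsilon,1)/25$, then $\{(s,\ell)\in[0,\infty)^2:H(s,\ell)\le\delta\}$ is convex.
\end{lemma}

For finite $d$ and $\lambda>0$, select the $C_u$ groups with the largest values of $\max(\lambda s_i,\ell_i)$, breaking ties by index. Put those with $\lambda s_i\ge\ell_i$ in $I_+$ and the others in $I_=$. Call the resulting cost pair $p(\lambda)$.

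\begin{theorem}\label{th:nonuniform}
Let $0<\delta\le\min(\epsilon,1)/25$.
\begin{enumerate}
\item[(a)] For a non-uniform release with $d<\infty$, the ratios $\ell_i/s_{i'}$ cut $(0,\infty)$ into at most $d^2+1$ open intervals. Choose one $\lambda$ in each. The release is $(\epsilon,\delta)$-DP for all queries if and only if $H(p(\lambda))\le\delta$ for each chosen $\lambda$.
\item[(b)] Order a non-adaptive sequence so that $S_t/\Lambda_t$ is nonincreasing. It is $(\epsilon,\delta)$-DP for all queries if and only if
\[
H(S_1+\dots+S_h,\ \Lambda_{h+1}+\dots+\Lambda_k)\le\delta\qquad\text{for }h=0,\dots,k.
\]
\end{enumerate}
\end{theorem}

\subsection{Adaptive releases}
An adaptive analyst can look at the privacy loss so far before deciding which kind of row to request.

\begin{theorem}\label{th:adaptive}
Set $V_{k+1}=V_*$ and, for $t=k,\dots,1$,
\[
V_t(x)=\max_{\theta\in\{0,1/C_t,\dots,1\}}\bigl(T_{\theta S_t,(1-\theta)\Lambda_t}V_{t+1}\bigr)(x).
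\]
For every $\epsilon\ge0$, the exact $\delta$ over all adaptive sequences with the given parameters is $\dA=V_1(\epsilon)$.
\end{theorem}

The recursion has one real state variable. For $k=1$ it reduces to Theorem~\ref{th:main}. For larger $k$ it has explicit bounds. In the next three corollaries, $k\ge2$ and $z=\epsilon/\sqrt S-\sqrt S/2$.

\begin{corollary}\label{cor:bounds}
We have $\dG<\dA<H(S,\Lambda)$ and $\dA\ge\dI$. If $z\ge0$, $1\le h<k$ and $\rho_h=(S_1+\dots+S_h)/S$, then
\begin{align}
\dA&\ge\Phi\Bigl(\frac{z\sqrt{\rho_h}}{1+\sqrt{1-\rho_h}}\Bigr)\Bigl(\dG+1-e^{-(\Lambda_{h+1}+\dots+\Lambda_k)}\Bigr),\label{eq:lower}\\
\dA&\le\max\Bigl\{\dG+\Lambda-\Lambda_1,\ \ \Lambda+e^{-\rho_1z^2/2}\dG\Bigr\}.\label{eq:upper}
\end{align}
\end{corollary}
Thus the product bound is never exact, and the maximum rule fails whenever $\dG\ge\dI$. The two bounds match asymptotically for identical releases, uniformly in their number.

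\begin{corollary}\label{cor:law}
Suppose the releases have identical parameters and $z\ge2$. Let
\[
B=\max\bigl\{\dI,\ \dG+(1-1/k)\dI\bigr\}.
\]
Then
\[
\Bigl(1-\frac{17\log z}{z^2}\Bigr)B\le\dA\le\Bigl(1+\frac{4\log z}{z^2}\Bigr)\frac{B}{1-\dI}.
\]
\end{corollary}
Since $B=\max(\dG,\dI/k)+(1-1/k)\dI$, only the first release benefits from the maximum rule. The threshold terms of the later releases add.

\begin{corollary}\label{cor:gap}
Fix $\epsilon>0$ and $k$. Take identical releases with $\dG=\dI=\delta_0$, and let $\delta_0\to0$. The exact non-adaptive $\delta$ is $\delta_0$, and $\dA=(2-1/k+o(1))\delta_0$. In contrast, if $(P_t,Q_t)$ dominates release $t$ for all queries, then
\[
D_\epsilon(P_1\times\dots\times P_k\,\|\,Q_1\times\dots\times Q_k)\ge(2-o(1))\delta_0 .
\]
\end{corollary}

\section{Case study on URL dataset}\label{sec:case}
We evaluate our formulas at the parameters used in \cite{kkwz} for the views column of the Facebook URL Shares dataset. No access to the data is needed. The parameters are $C_u=51{,}914$, $\sigma=2228$, $\mu_o=0$, $\tau=1$, $\tau^*=13{,}948$ and $\epsilon=0.349$. They give $z\approx3.36$, and both $\dG$ and $\dI$ are approximately $1.00\times10^{-5}$.

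\subsection{Scenario 1: Queries fixed in advance}
Theorem~\ref{th:old} takes the largest of $103{,}829$ numbers. Theorem~\ref{th:main} obtains the same value, $\delta\approx1.00\times10^{-5}$, from two. The value is unchanged if the release is divided into two fixed queries with $25{,}957$ rows per user each.

\subsection{Scenario 2: One follow-up query}
Now let the second of these queries depend on the answer to the first. In Equation~\ref{eq:lower} we have $\rho_1=1/2$, and the first factor is about $\Phi(1.39)\approx0.918$. Corollary~\ref{cor:bounds} gives
\[
1.37\times10^{-5}\le\dA\le1.51\times10^{-5}.
\]
The single-release value is therefore no longer a valid guarantee. The product bound is valid, but reports $2.00\times10^{-5}$.

\section{Conclusion}\label{sec:conclusion}
For one GSHM release, the noise and the threshold can be calibrated separately, each to the full $\delta$. Exact accounting remains tractable for non-uniform groups, and reduces to a one-dimensional recursion for adaptive queries. The differences between accounting methods are at most a factor of two in $\delta$ for identical releases. Our results show how much of that factor can be saved, and how this depends on the number of adaptive rounds.

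Exactness here is a worst-case statement over queries and unbounded counts. Smaller values of $\delta$ may hold when counts are bounded, or when the adaptive queries have a restricted form. We have not treated those cases.

\section{Appendix}
\subsection{Preliminary facts}
We have $r'=-r\,(z+r)$. Also $z+r(z)>0$, because $z\Phi(z)+\phi(z)=\E(z-Z)_+>0$. Hence $r$ is strictly decreasing.

For $s=\mu^2>0$ and $z=(x+\ell)/\mu-\mu/2$, Equations~\ref{eq:f} and~\ref{eq:H} give
\[
1-H_x(s,\ell)=e^{-\ell}\Phi(z)+e^x\Phi(-z-\mu).
\]
Since $e^x\phi(z+\mu)=e^{-\ell}\phi(z)$, the terms involving derivatives of $z$ cancel on differentiating, as they do for $f$ in \cite{bw,kkwz}. Thus
\begin{equation}\label{eq:partials}
\frac{\partial H_x}{\partial s}=\frac{e^{-\ell}\phi(z)}{2\mu}>0,\qquad\frac{\partial H_x}{\partial\ell}=e^{-\ell}\Phi(z)>0 .
\end{equation}
The function $H_x$ is continuous on $[0,\infty)^2$. For $\epsilon\ge0$ we have $H(s,0)=f(s,\epsilon)$ and $H(0,\ell)=1-e^{-\ell}$. Since $f$ is nonincreasing in its second argument,
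\begin{equation}\label{eq:add}
H(s,\ell)\le\ell+f(s,\epsilon).
\end{equation}
Finally,
\begin{equation}\label{eq:T}
1-(T_{s,\ell}V)(x)=e^{-\ell}\,\E\bigl[1-V(x+\ell-s/2-\sqrt s\,Z)\bigr].
\end{equation}
So $T_{s,\ell}$ preserves pointwise order, and $T_{s,\ell}T_{s',\ell'}=T_{s+s',\ell+\ell'}$.

\subsection{Lemma~\ref{lem:reduce}: Reduction to one observation}
(i) Rows are independent. Those outside $I_+\cup I_=$ have the same law under both datasets, so the map can generate them without its input. Let $F$ be the event that some row in $I_=$ is reported. It has probability $1-e^{-\ell}$ under $X$, and probability $0$ under $X_{-j}$.

Rows in $I_+$ pass the low threshold under both datasets. They are therefore a fixed function of the Gaussian vector $W$ of their noisy aggregates. The two means of $W$ are at squared Mahalanobis distance $\tilde s\le s$. The log-likelihood ratio of $W$ has laws $N(\pm\tilde s/2,\tilde s)$. It is a sufficient statistic, so the conditional law of $W$ given this ratio is the same under both datasets.

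On a finite input $Y$, the map sets the rows in $I_=$ to $\emptyset$. If $I_+$ is nonempty, it computes
\[
\tilde Y=(\tilde s/s')Y+\sqrt{\tilde s-\tilde s^2/s'}\;Z
\]
with a fresh $Z$, samples $W$ given log-likelihood ratio $\tilde Y$, and applies the high thresholds. If $Y\sim N(\pm s'/2,s')$, then $\tilde Y\sim N(\pm\tilde s/2,\tilde s)$. The minus sign yields $M(X_{-j})$. The plus sign yields $M(X)$ conditioned on $F^c$.

On input $\infty$, which requires $\ell'>0$, the map samples $M(X)$ conditioned on $F$ with probability $(1-e^{-\ell})/(1-e^{-\ell'})$. Otherwise it samples $M(X)$ conditioned on $F^c$. Under $P_{s',\ell'}$ the total weight on $F$ is $1-e^{-\ell}$, as required.

(ii) Take $A(X,G_i)=C(X,G_i)u_i$, where $u_i$ attains the sensitivity bound for group $i$. Let user $j$ belong to exactly the groups in $I_+\cup I_=$. Add $n$ other users to each group in $I_+$, and $\tau-1$ other users to each group in $I_=$, using that group's $\tau$. Each added user belongs to one group.

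The statistic is $\infty$ if $F$ occurs. Otherwise it is the log-likelihood ratio of $W$ if all rows in $I_+$ are reported, and $0$ if one is missing. Here $\tilde s=s$, and the probability of a missing row tends to zero under both datasets as $n\to\infty$. This gives the convergence.

\subsection{Lemma~\ref{lem:direction}: One direction suffices}
We use a reflection argument of the kind familiar for the heat equation. Associate to $V$ the function $w(x)=e^{-x/2}(1-V(x))$. We claim that $w$ is bounded and that
\begin{equation}\label{eq:reflect}
w(c+u)\le w(c-u)\qquad\text{for all }c,u\ge0 .
\end{equation}
For $V_*$ we have $w(x)=e^{-|x|/2}$, which satisfies the claim. A maximum of functions $V$ corresponds to a minimum of functions $w$, which preserves it. By Equation~\ref{eq:T} and completing the square, $T_{s,\ell}$ replaces $w$ by
\[
x\mapsto e^{-\ell/2-s/8}\,\E\,w(x+\ell+\sqrt s\,Z).
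\]
Positive scaling preserves Equation~\ref{eq:reflect}. So does the shift by $\ell$, since $c+\ell\ge0$.

It remains to treat the convolution when $s>0$. Fix $c\ge0$ and let $\Delta(v)=w(c-v)-w(c+v)$. This function is odd, and nonnegative for $v\ge0$. Write $\phi_s$ for the $N(0,s)$ density. For $u\ge0$,
\begin{align*}
\E\,w(c-u+\sqrt s\,Z)-\E\,w(c+u+\sqrt s\,Z)&=\E\,\Delta(u+\sqrt s\,Z)\\
&=\int_0^\infty\Delta(v)\,[\phi_s(v-u)-\phi_s(v+u)]\,dv\ge0 .
\end{align*}
This proves the claim. Equation~\ref{eq:hs} and the case $c=0$ now give
\[
D_\epsilon(Q\|P)=1-e^\epsilon\bigl(1-D_{-\epsilon}(P\|Q)\bigr)\le1-e^{\epsilon/2}w(-\epsilon)\le1-e^{\epsilon/2}w(\epsilon)=V(\epsilon).
\]

To obtain Equation~\ref{eq:allpairs}, apply this with $V=T_{s,\ell}V_*$ and Lemma~\ref{lem:reduce}(i) for the upper bound. The lower bound follows from Lemma~\ref{lem:reduce}(ii), because $D_\epsilon$ is continuous in total variation.

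\subsection{Lemma~\ref{lem:key}: The Gaussian inequality}
Hold $z$ fixed and define, for $m\ge0$,
\[
\Psi(m)=\frac{m\,r(z)}2+\log\E e^{-m(Z-z)_+}.
\]
By Equation~\ref{eq:f}, we must show that $\Psi(\mu)>0$. The function $\Psi$ is convex by H\"older's inequality, and $\Psi(0)=0$.

\emph{Case $z\ge0$.} For $v\ge0$,
\[
-\frac{d}{dv}\frac{\phi(v)}{1+v}=\phi(v)\frac{1+v+v^2}{(1+v)^2}\le\phi(v).
\]
Integrating from $z$ to $\infty$ gives $\Phi(-z)\ge\phi(z)/(1+z)$. Also $2\Phi(z)\le1+2\phi(0)z\le1+z$. Therefore
\[
\E(Z-z)_+=\phi(z)-z\Phi(-z)\le\frac{\phi(z)}{1+z}\le\frac{r(z)}2 .
\]
Jensen's inequality is strict here, so $\Psi(\mu)>\mu\,[r(z)/2-\E(Z-z)_+]\ge0$.

\emph{Case $z=-u<0$.} The hypothesis $x\ge0$ means that $\mu\ge2u$. We compute
\[
\E e^{-2u(Z+u)_+}=\Phi(-u)+\int_{-u}^\infty\phi(v+2u)\,dv=2\Phi(-u).
\]
Since $r=(\log\Phi)'$ is strictly decreasing,
\[
\Psi(2u)=u\,r(-u)+\log\bigl(2\Phi(-u)\bigr)=u\,r(-u)-\int_{-u}^0r(v)\,dv>0 .
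\]
Convexity and $\Psi(0)=0$ give $\Psi(\mu)\ge\frac{\mu}{2u}\Psi(2u)>0$.

\subsection{Lemma~\ref{lem:segment}: Mixtures are never worst}
Let $g(\theta)=H(\theta S,(1-\theta)\Lambda)$. It is continuous on $[0,1]$, with $g(0)=1-e^{-\Lambda}$ and $g(1)=f(S,\epsilon)$. Suppose that it attains its maximum at some $\theta\in(0,1)$. Put $\mu^2=\theta S$, $\ell=(1-\theta)\Lambda$ and $z=(\epsilon+\ell)/\mu-\mu/2$.

The inequality $g(\theta)\ge g(0)$ says that $e^{-\ell}(1-f(\mu^2,\epsilon+\ell))\le e^{-\Lambda}$. By Lemma~\ref{lem:key},
\[
\theta\Lambda\le-\log\bigl(1-f(\mu^2,\epsilon+\ell)\bigr)<\frac{\mu\,r(z)}2 .
\]
Equation~\ref{eq:partials} then gives
\[
g'(\theta)=e^{-\ell}\Bigl(\frac{S\phi(z)}{2\mu}-\Lambda\Phi(z)\Bigr)=\frac{e^{-\ell}\Phi(z)}{\theta}\Bigl(\frac{\mu\,r(z)}2-\theta\Lambda\Bigr)>0 .
\]
This is impossible at an interior maximum. Hence every interior value is strictly below $\max(g(0),g(1))$.

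\subsection{Theorem~\ref{th:main} and Corollary~\ref{cor:weighted}}
Every cost pair of a uniform release is coordinatewise at most $(\theta S,(1-\theta)\Lambda)$, where $\theta=|I_+|/C_u$. By monotonicity and Lemma~\ref{lem:segment}, its value of $H$ is at most $\max(\dG,\dI)$. The pairs $(S,0)$ and $(0,\Lambda)$ are possible, so Equation~\ref{eq:allpairs} gives equality. Solving $\dI\le\delta$ for $\tau^*-\tau$ gives the second form of the theorem.

For the corollary, consider a user with $n$ groups. Removing her changes no other user's weights. Let $I_+$ be the groups she shares with another user, and let $I_=$ be her remaining groups. The proof of Lemma~\ref{lem:reduce} applies with row costs
\[
s_0=\frac1{n\sigma^2},\qquad\ell_0=-\log\Phi\Bigl(\frac{\tau^*-1/\sqrt n}{\sigma}\Bigr).
\]
The argument above gives the exact value $\max(f(\sigma^{-2},\epsilon),1-e^{-n\ell_0})$ for such users. Now maximize over $n$. If users are first reduced to $C_u$ groups by independent sampling, the upper bound holds conditionally on that sampling, and hence unconditionally.

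\subsection{Lemma~\ref{lem:convex}: Convexity}
Let $\mu_1=\sqrt{1+2\epsilon}-1$, so that $\epsilon/\mu_1-\mu_1/2=1$. Then
\[
f(\mu_1^2,\epsilon)=1-\E e^{-\mu_1(Z-1)_+}.
\]
As a function of $\epsilon$, this is a composition of increasing concave functions, and it vanishes at $0$. At $\epsilon=1$ it equals $\Phi(-1)-e\,\Phi(-\sqrt3)>0.045$. It is therefore at least $\min(\epsilon,1)/25\ge\delta$. Consequently the solution $\bar s$ of $f(\bar s,\epsilon)=\delta$ satisfies $\bar s\le\mu_1^2$.

The function $H$ is continuous, strictly increasing in each variable, and tends to $1$ as $\ell\to\infty$. So the set in the lemma is $\{0\le s\le\bar s,\ 0\le\ell\le b(s)\}$, where $b$ is continuous and $H(s,b(s))=\delta$. On $(0,\bar s)$, the implicit function theorem and Equation~\ref{eq:partials} give
\[
b'(s)=-\kappa(s),\qquad\kappa=\frac{r(z)}{2\mu},\qquad\mu=\sqrt s,\qquad z=\frac{\epsilon+b(s)}\mu-\frac\mu2 .
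\]
Here $z\ge1$, since $\mu\le\mu_1$ and $b\ge0$. Moreover,
\[
z'(s)=-\frac{z+\mu}{2s}+\frac{b'(s)}\mu\le-\frac{z+\mu}{2s}.
\]
It follows that
\[
(\log\kappa)'=-(z+r(z))\,z'-\frac1{2s}\ge\frac{(z+r(z))(z+\mu)-1}{2s}>0 .
\]
Thus $b$ is concave, and the set is convex.

\subsection{Theorem~\ref{th:nonuniform}}
The rows of a non-adaptive sequence are independent, so Lemma~\ref{lem:reduce} and Equation~\ref{eq:allpairs} apply to their union, with at most $C_t$ of the user's rows in release $t$. In both parts, the listed pairs are possible cost pairs. This proves necessity.

For sufficiency, we first show that for all but finitely many $\lambda>0$, a listed pair maximizes $\lambda s+\ell$ over the possible cost pairs. In (a), a selected group contributes at most $\max(\lambda s_i,\ell_i)$, so $p(\lambda)$ is a maximizer. The relative order of the numbers $\lambda s_i$ and $\ell_i$ is constant on each interval, and hence so is $p(\lambda)$. In (b), release $t$ contributes at most $\max(\lambda S_t,\Lambda_t)$. The releases with $\lambda S_t\ge\Lambda_t$ form an initial segment, so a listed pair attains the total.

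Let $K$ be the convex hull of the listed pairs. Suppose a possible pair lies outside the closed convex set $K-[0,\infty)^2$. Then a linear functional with nonnegative coefficients is strictly larger at that pair than at every listed pair. After a small perturbation and rescaling, it has the form $\lambda s+\ell$ with $\lambda>0$ outside the exceptional set. This is a contradiction.

Every possible pair is therefore coordinatewise below a point of $K$. If $H\le\delta$ at the listed pairs, then $H\le\delta$ on $K$ by Lemma~\ref{lem:convex}. Monotonicity completes the proof.

\subsection{Theorem~\ref{th:adaptive}}
Consider the following game. In round $t$, a player chooses $\theta_t\in\{0,1/C_t,\dots,1\}$ from her past observations. She then observes $Y_t$, drawn from $P_{\theta_tS_t,(1-\theta_t)\Lambda_t}$ under the first hypothesis and from $Q_{\theta_tS_t}$ under the second. Let $P,Q$ be the two laws of the transcript.

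For a deterministic strategy the likelihood ratio factorizes, so the privacy loss is
\[
L=\sum_{t=1}^k\bigl(Y_t-(1-\theta_t)\Lambda_t\bigr).
\]
With the convention $V(-\infty)=1$, we have $D_x(P\|Q)=\E_PV_*(x-L)$. We also have $(T_{s,\ell}V)(x)=\E\,V(x-(Y-\ell))$ for $Y\sim P_{s,\ell}$.

Suppose the loss before round $t$ is $y$. Backward induction shows that the conditional expectation of $V_*(x-L)$ is at most $V_t(x-y)$. Equality holds if the player always takes the smallest maximizer in the recursion. This strategy is measurable because the functions involved are continuous. Hence $V_1(x)$ is the maximum of $D_x(P\|Q)$ over deterministic strategies. Conditioning on the player's random coins extends the upper bound to randomized strategies, even if the coins are revealed.

\subsubsection{Upper bound}
Fix an analyst, a dataset $X$ and a user $j$. A player who knows all three can simulate the interaction. Given the simulated outputs so far, she obtains the next query, finds its sets $I_+,I_=$, and chooses $\theta_t=|I_+|/C_t$. She converts $Y_t$ into an output using Lemma~\ref{lem:reduce}(i).

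The simulated transcript has the law of the real interaction on $X$ under the first hypothesis, and on $X_{-j}$ under the second. So $D_x$ between these laws is at most $V_1(x)$ for all real $x$. Lemma~\ref{lem:direction} bounds the other direction by $V_1(\epsilon)$.

\subsubsection{Lower bound}
For each $t$, create $C_t$ groups with $n$ users other than $j$. Create $C_t$ more groups with $\tau-1$ users other than $j$, where $\tau$ is the low threshold of release $t$. Put user $j$ in all these groups. To play $\theta$ in round $t$, the analyst queries $\theta C_t$ groups of the first kind and $(1-\theta)C_t$ of the second. Each query has only $C_t$ groups, so it respects the contribution bound on every dataset.

The analyst uses the aggregates and statistics of Lemma~\ref{lem:reduce}(ii), and follows the optimal strategy for $x=\epsilon$. There are finitely many rounds and choices. A round-by-round coupling therefore shows that the two laws of the statistics tend to those of the game in total variation as $n\to\infty$. Hence $\dA\ge V_1(\epsilon)$.

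\subsection{Corollary~\ref{cor:bounds}}
\subsubsection{Lower bounds}
Playing $\theta_t=0$ throughout gives $\dI$. Next, play $\theta_t=1$ for $t<k$, and then the better of $0$ and $1$. With $Y\sim N((S-S_k)/2,S-S_k)$, this gives at least
\[
\E\max\bigl\{f(S_k,\epsilon-Y),\,1-e^{-\Lambda_k}\bigr\}>\E f(S_k,\epsilon-Y)=\dG .
\]
The inequality is strict because $Y$ has full support and $f(S_k,x)\to0$ as $x\to\infty$.

For Equation~\ref{eq:lower}, write $\rho=\rho_h$ and $c=z\sqrt\rho/(1+\sqrt{1-\rho})$. Play $\theta_t=1$ for $t\le h$, obtaining loss $\rho S/2+\sqrt{\rho S}\,Z_1$. If $Z_1\ge c$, continue with $\theta_t=1$. Otherwise use $\theta_t=0$ in all remaining rounds.

The second branch contributes at least $\Phi(c)(1-e^{-(\Lambda_{h+1}+\dots+\Lambda_k)})$. On the first branch the final loss is $S/2+\sqrt S\,Z$, where $Z_1,Z$ are jointly standard normal with correlation $\sqrt\rho$. This branch contributes
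\[
\E\bigl[(1-e^{-\sqrt S(Z-z)_+})\,\mathbf 1\{Z_1\ge c\}\bigr].
\]
The first factor vanishes unless $Z>z$. For $v>z$,
\[
\mathbb P(Z_1\ge c\mid Z=v)\ge\Phi\Bigl(\frac{\sqrt\rho\,z-c}{\sqrt{1-\rho}}\Bigr)=\Phi(c).
\]
So the first branch contributes at least $\Phi(c)\dG$.

\subsubsection{Upper bounds}
By monotonicity and the composition rule for $T$, backward induction gives $V_2\le T_{S-S_1,\Lambda-\Lambda_1}V_*$. Writing $u=1-\theta_1$, we obtain
\begin{equation}\label{eq:firstround}
\dA\le\max_{0\le u\le1}H\bigl(S-uS_1,\ \Lambda-(1-u)\Lambda_1\bigr).
\end{equation}
By Equation~\ref{eq:partials}, this is strictly less than $H(S,\Lambda)$.

Now let $z\ge0$ and $0<\gamma\le1$. Then $z_\gamma=\epsilon/\sqrt{\gamma S}-\sqrt{\gamma S}/2\ge z/\sqrt\gamma$. For $v\ge0$ it follows that $(z_\gamma+v)^2-(z+v)^2\ge(1-\gamma)z^2$. Hence
\[
f(\gamma S,\epsilon)=\int_0^\infty\bigl(1-e^{-\sqrt{\gamma S}\,v}\bigr)\phi(z_\gamma+v)\,dv\le e^{-(1-\gamma)z^2/2}\dG .
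\]
By Equation~\ref{eq:add}, the expression maximized in Equation~\ref{eq:firstround} is at most
\[
\Lambda-(1-u)\Lambda_1+e^{-u\rho_1z^2/2}\dG .
\]
This is convex in $u$, and its values at $0$ and $1$ give Equation~\ref{eq:upper}.

\subsection{Corollary~\ref{cor:law}}
Let $B'=\max\{\Lambda,\ \dG+(1-1/k)\Lambda\}$. Since $\Lambda\le e^\Lambda-1=\dI/(1-\dI)$, we have $B'\le B/(1-\dI)$. Equation~\ref{eq:upper} gives $\dA\le(1+e^{-z^2/(2k)})B'$. It also gives $\dA\le\dG+\Lambda\le(1+1/k)B'$. If $1/k>4\log z/z^2$, then $e^{-z^2/(2k)}<z^{-2}\le4\log z/z^2$. So one of the two estimates gives the stated upper bound.

For the lower bound, let $\eta=16\log z/z^2$. We may assume $\eta<1$. Since $\dA\ge\dI$, we may also assume $B=\dG+(1-1/k)\dI$. Put $h=\lceil\eta k\rceil$. Then $h/k\le\eta+1/k$, so
\[
\dG+(1-h/k)\dI\ge B-\eta\,\dI\ge(1-\eta)B .
\]
If $h=k$, the result follows from $\dA\ge\dG$. If $h<k$, use Equation~\ref{eq:lower}. Its first factor is at least
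\[
\Phi(z\sqrt\eta/2)=\Phi\bigl(2\sqrt{\log z}\bigr)\ge1-\frac1{2z^2}.
\]
By concavity, $1-e^{-(1-h/k)\Lambda}\ge(1-h/k)\dI$, so its second factor is at least $(1-\eta)B$. Finally, $\eta+1/(2z^2)\le17\log z/z^2$ for $z\ge2$.

\subsection{Corollary~\ref{cor:gap}}
A non-adaptive sequence of identical releases has the same cost pairs as one release with contribution bound $\sum_tC_t$. Its exact $\delta$ is thus $\delta_0$, by Theorem~\ref{th:main}. As $\delta_0\to0$ we have $S\to0$, $z\to\infty$ and $\sqrt S\sim\epsilon/z$. Corollary~\ref{cor:law} gives the adaptive value.

Let $(P_t,Q_t)$ dominate release $t$. By Lemma~\ref{lem:reduce}(ii), $D_x(P_t\|Q_t)$ is at least $f(S/k,x)$ and at least $1-e^{-\Lambda/k}$, for all real $x$. By Blackwell's theorem, the first bound provides a randomized statistic $Y_t$ with laws $N(\pm S/(2k),S/k)$. Letting $x\to\infty$ in the second bound provides a $Q_t$-null event $E_t$ with $P_t(E_t)\ge1-e^{-\Lambda/k}$. Thin it with an independent coin so that equality holds. The pairs $(Y_t,E_t)$ are independent across $t$ under the product laws $P$ and $Q$.

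Under $P$, write $Y_t=S/(2k)+\sqrt{S/k}\,Z_t$ and $Z=\sum_tZ_t/\sqrt k$. The event $\{\sum_tY_t\ge\epsilon\}$ is $\{Z\ge z\}$, and it attains the Gaussian divergence $\dG$. Testing its union with all the $E_t$ gives
\[
D_\epsilon(P\|Q)\ge\dG+\dI-\sum_tP(E_t\cap\{Z\ge z\}).
\]
If $Z\ge z$ and $Z_t<1.2z$, then $Z-Z_t/\sqrt k\ge(1-1.2/\sqrt2)z\ge0.15z$. The variable $Z-Z_t/\sqrt k$ is a centered Gaussian with variance at most $1$, and it is independent of $E_t$. So, for $z>0$,
\[
P(E_t\cap\{Z\ge z\})\le\Phi(-1.2z)+\delta_0\,\Phi(-0.15z).
\]
Equation~\ref{eq:f} gives $\delta_0\ge(1-e^{-\sqrt S})\,\Phi(-z-1)$, and $\sqrt S\sim\epsilon/z$. Both terms on the right are therefore $o(\delta_0)$. Since $k$ is fixed, $D_\epsilon(P\|Q)\ge(2-o(1))\delta_0$.

\end{document}
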